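# On the minimax estimation of high-dimensional integrated covariance matrices from multiple transactions with hidden trading times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many transactions share a time stamp, their true times are hidden. We determine how well the integrated covariance (ICV) matrix of $p$ stocks can then be estimated, provided that each stock's own trades are recorded in sequence. The stocks trade at independent Poisson times of known rate $N$, there are $n\le N$ stamps, and prices carry independent Gaussian noise of variance $\omega^2$. The drift and spot covariance are adapted and bounded, the latter in spectral norm. Neither sparsity nor a restriction on leverage is imposed. If the loss is the mean of the $k$ largest squared singular values of the error, the minimax risk has order
$$\min\{1,p/m_k\},\qquad m_k=\sqrt N\min\{\sqrt{n\vee k},\,1/\omega\},$$
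up to a factor $\log(e+n/k)$. Thus, when $\omega^2\le1/N$, consistency in normalized Frobenius norm is possible exactly when $p=o(N)$, and for $p\ge n$ the stamps do not improve the rate. The threshold is instead $\sqrt{nN}$ in spectral norm, up to a logarithm, while estimators based on stamp averages need $p=o(n)$. Our upper bound is attained by aligning the stocks through an exhaustive search. For constant covolatility, zero drift and $\omega^2\le1/N$, we also give a polynomial-time estimator that ignores the stamps and is Frobenius consistent, at a suboptimal rate, for $p\le N^{1-\delta}$ with any fixed $\delta>0$.

## 1. Introduction

Risk management and portfolio choice depend on the covariances of many assets. Let the latent log prices $X_t=(X_t^1,\dots,X_t^p)^{\mathrm T}$ follow
$$dX_t=\mu_t\,dt+\Theta_t\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
where $W$ is a standard Brownian motion. With $\Sigma_t=\Theta_t\Theta_t^{\mathrm T}$, the target is
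$$\mathrm{ICV}=\int_0^1\Sigma_t\,dt.$$

The realized covariance matrix of $n$ synchronous returns is inconsistent when $p$ is comparable with $n$. One remedy is sparsity (Wang and Zou, 2010; Tao, Wang and Zhou, 2013). Without it, Zheng and Li (2011) introduced the class $\mathcal C$, in which $\Theta_t=\gamma_t\Lambda$ for a scalar process $\gamma_t$ and a fixed matrix $\Lambda$. They related the limiting spectrum of a self-normalized estimator to that of ICV. Later work treated noise (Xia and Zheng, 2018), shrinkage (Lam, Feng and Hu, 2017) and asynchronous trading at known times (Chakrabarti and Sen, 2022).

Wang, Xia and Zhou (2019) stressed that real records contain far more trades than stamps. In their example, 5387 Apple trades occupy 30 one-second stamps, and the counts differ between stocks. They asked what this does to the estimation of a large ICV matrix. They averaged the prices within each stamp and obtained limiting spectral laws in class $\mathcal C$. Shared stamps had been studied for one stock by Liu, Kong and Jing (2018), and for covariances in fixed dimension by Corsi and Audrino (2012). These works analyse particular estimators. They do not say how large $p$ may be, or what accuracy is possible.

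We answer these questions for records that preserve the sequence of trades *within each stock*. This differs from Wang, Xia and Zhou, who regard that sequence as lost too. Trade files commonly retain it, and it underlies the interpolated times of Holden and Jacobsen (2014). What remains hidden is when each trade occurred, and hence how the trades of different stocks interleave.

We find that the stocks can serve as clocks for one another. At low noise, and up to a logarithm, the effective sample size is $\sqrt{N(n\vee p)}$ in Frobenius norm. In this sense $p$ stocks are worth $p$ time stamps. In spectral norm the effective sample size is only $\sqrt{Nn}$. The two norms therefore have different consistency thresholds, which does not happen for independent synchronous observations.

Our estimators build on three known devices:

- the pre-averaged Hayashi–Yoshida estimator (Hayashi and Yoshida, 2005; Christensen, Kinnebrock and Podolskij, 2010);
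- the selection rule of Goldenshluger and Lepski (2011);
- semidefinite synchronization (Goemans and Williamson, 2004; Singer, 2011; Bandeira et al., 2014), analysed through Grothendieck's inequality as in Guédon and Vershynin (2016).

The lower bound adapts the two-replica argument with which Arias-Castro et al. (2008) found the threshold for detecting a random path in Gaussian noise. The term $\sqrt N/\omega$ is the familiar noise limit of Gloter and Jacod (2001).

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\circ$ for the entrywise product. For singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\|M\|_{(k)}^2=\frac1k\sum_{i\le k}\sigma_i(M)^2 .$$
Then $\|M\|_{(1)}=\|M\|$ and $\|M\|_{(p)}^2=\|M\|_F^2/p$. For symmetric $S$, the matrix $[S]$ is obtained by clipping the eigenvalues of $S$ to $[0,1]$. The constants $c,C$ are absolute and may change between lines.

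Section 2 states the results, Section 3 constructs the estimators, and Section 4 concludes. The proofs are in the Supplement.

## 2. Main results

We make the following assumptions.

**(A.i)** The trading times $s_1^q<s_2^q<\cdots$ of the stocks $q=1,\dots,p$ form independent Poisson processes of known rate $N$. They are $\mathcal F_0$-measurable, where $W$ is an $(\mathcal F_t)$-Brownian motion.

**(A.ii)** The processes $\mu,\Theta$ are progressively measurable, with $|\mu_t^q|\le1$ and $\|\Sigma_t\|\le1$.

**(A.iii)** The observed prices are $Y_j^q=X^q_{s_j^q}+\varepsilon_j^q$. The errors are i.i.d. $N(0,\omega^2)$ and independent of the filtration, and $\omega\ge0$ is known.

**(A.iv)** For each $q$, the pairs $(Y_j^q,\lceil ns_j^q\rceil)$ with $s_j^q\le1$ are recorded in the order of $j$. Here $1\le n\le N$.

Thus $L=N/n$ is the mean number of transactions per stock and stamp, and $n=1$ means that there are no stamps. Assumption (A.ii) allows the covolatility to depend on every component of $W$, and its eigenvectors to move arbitrarily.

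### 2.1. The minimax rate

Define
$$\mathcal R_k=\inf_{\widehat\Sigma}\ \sup\ \mathbb E\|\widehat\Sigma-\mathrm{ICV}\|_{(k)}^2,$$
where the supremum is over models satisfying (A.i)–(A.iv).

**Theorem 2.1.** *Let $p\ge2$ and $1\le k\le p$. Put*
$$m_k=\sqrt N\min\{\sqrt{n\vee k},\,1/\omega\},\qquad \ell=\log(e+n/k).$$
*Then*
$$c\min\Big\{1,\frac p{m_k}\Big\}\le\mathcal R_k\le C\min\Big\{1,\frac{\ell p}{m_k}\Big\}.$$
*The lower bound already holds for zero drift and constant covolatility. If only the numbers of trades and the average prices in each stamp may be used, the risk is at least $c\min\{1,p/n\}$.*

**Corollary 2.1.** *Under (A.i)–(A.iv), let $p\ge2$ and $\omega^2\le1/N$.*

1. *If $p\ge n$, then $\mathcal R_p\asymp\min\{1,\sqrt{p/N}\}$, the same order as without stamps.*
2. *Whatever $n$ is, $\mathcal R_p\to0$ if and only if $p=o(N)$.*
3. *For $\mathcal R_1\to0$, the condition $p=o(\sqrt{nN})$ is necessary, and $p\log(en)=o(\sqrt{nN})$ is sufficient.*

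These statements follow by substitution. For the second, use $\sqrt{p/n}\,\log(e+n/p)\le C$ when $p<n$.

**Remark 2.1.** Suppose that $p\asymp n$, $L\to\infty$ and $\omega^2\le1/N$. Every estimator based on stamp averages is then inconsistent over the model, whereas $\mathcal R_p\asymp L^{-1/2}$. By the Hoffman–Wielandt inequality, the eigenvalue distribution of our estimator is also consistent. No inversion of the Marčenko–Pastur equation is needed.

**Remark 2.2.** The rate has a simple explanation. Blocks of $h$ trades give $N/h$ returns. Describing one stock's hidden clock to within a block takes about $N/h^2$ nats, and almost none once $h\gg\sqrt L$. The loss $\|\cdot\|_{(k)}$ already involves $k$ parameters per stock. The clocks therefore cost nothing extra when $h$ is about $\sqrt{N/(n\vee k)}$.

### 2.2. Estimation in polynomial time

Without stamps, trades with the same serial number lie about $\sqrt N$ trades apart. This suggests that only about $\sqrt N$ usable returns are available at the outset. For $p\gg\sqrt N$, aligning the stocks seems to require the covariance matrix, and estimating that matrix seems to require the alignment. Nevertheless, the two can be found together in polynomial time.

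**Theorem 2.2.** *Fix $0<\delta\le1/2$. Assume (A.i)–(A.iv) with $\mu=0$, a deterministic constant $\Sigma_t=\Sigma$, $\omega^2\le1/N$ and $p\le N^{1-\delta}$. The randomized estimator of Section 3.2 does not use the stamps, runs in time polynomial in $N$, and satisfies*
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{(p)}^2\le C_\delta N^{-\delta/23}.$$

## 3. Self-aligned estimators of ICV

### 3.1. Selection among clocks

If $\ell p/m_k>1/25$, the zero matrix attains the upper bound of Theorem 2.1. Otherwise put
$$h=\lceil24\ell N/m_k\rceil,\qquad m=N/h.$$
Cut each stock's trades into consecutive blocks of $h$. Let $M_q$ be the number of complete blocks and $\bar Y_a^q$ the mean price in block $a$. The pre-averaged returns are
$$z_a^q=\bar Y_{a+1}^q-\bar Y_a^q,\qquad 1\le a\le(M_q-1)\wedge3m .$$

A *clock* $\tau$ gives each return either an integer label $\tau_q(a)\in[0,m]$ or no label. Each integer may be used at most 29 times per stock. For $q\ne r$, let $\chi^{qr}_{ab}(\tau)=1$ if $(q,a)$ and $(r,b)$ have labels differing by at most 18, and let it be zero otherwise. Put $\chi^{qq}_{ab}(\tau)=\mathbf 1\{|a-b|\le1\}$. For two clocks define
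$$S(\tau,\tau')_{qr}=\sum_{a,b}\chi^{qr}_{ab}(\tau)\,\chi^{qr}_{ab}(\tau')\,z_a^qz_b^r .$$

Lemma A.1 constructs an accurate but unobserved clock $\tau^*$ from the trading times. Since the law of these times is known, so is
$$H(\tau)=-\log\mathbb P(\tau^*=\tau\mid\text{stamps}).$$
We consider only the finitely many clocks with $H(\tau)<\infty$.

Let $\mathcal A_k$ be the set of symmetric matrices of rank at most $k$ and spectral norm at most one. For symmetric $M$ put
$$\Phi(M)=\sup_{A\in\mathcal A_k}\{2\operatorname{tr}(AM)-\|A\|_F^2\}=\sum_{i\le k}f(\sigma_i(M)),\tag{3.1}$$
where $f(x)=x^2$ for $x\le1$ and $f(x)=2x-1$ for $x>1$. The linear growth of $f$ limits the effect of the large spurious eigenvalues that a search over clocks can create.

With the absolute constant $C_1$ of (A.5), let $\hat\tau$ minimize
$$\operatorname{crit}(\tau)=\max_{\tau'}\Big\{\Phi\big(S(\tau,\tau')-S(\tau',\tau')\big)-\frac{6C_1H(\tau')}m\Big\}+\frac{6C_1H(\tau)}m .$$
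The estimator is $\widehat\Sigma=[S(\hat\tau,\hat\tau)]$. The criterion favours a clock that misses none of the covariation found by any other clock.

### 3.2. Coarse-to-fine synchronization

Put $K=\lfloor N^{\delta/23}\rfloor$ and $\Delta_j^q=\sqrt N(Y_j^q-Y_{j-1}^q)$. Return zero if $N$ is below a threshold depending on $\delta$, or if some stock has fewer than $0.9N$ trades.

A width $w$ runs down through the powers of $K$, from the least power that is at least $K\sqrt N$ to $K^{21}$. At width $w$ put
$$T=w^2/K^{10},\qquad b=T/w,\qquad\theta=1/(Kw).$$
A *pointer* $j\in\mathbb N^p$ is a guess that the trades $j_1,\dots,j_p$ of the $p$ stocks are simultaneous. Its window for stock $q$ is $(j_q,j_q+T]$. For $\vartheta\in\{0,\theta\}$ define
$$y_v^q=\frac1{\sqrt w}\sum_{i=(v-1)w+1}^{vw}e^{-\mathrm i\vartheta i}\Delta^q_{j_q+i},\qquad C^\vartheta(j)=\frac1b\sum_{\substack{1\le v,v'\le b\\|v-v'|\le1}}y_vy_{v'}^* .$$

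There are two *sessions*, the index ranges $(0.1N,0.4N]$ and $(0.6N,0.9N]$. Initially each contains $\lfloor0.3N/T\rfloor-1$ pointers with equal coordinates and disjoint windows. Let $F$ be the current number of pointers per session, and put $m=Fb$. While $w>K^{21}$, perform these steps.

1. In each session compute $S=F^{-1}\sum_jC^0(j)$. Obtain $A$ by clipping its eigenvalues to $[-\lambda,\lambda]$, where $\lambda=(1+p/m)\log^2N$.
2. For each pointer $j$, take $A$ from the *other* session. Maximize $\sum_{q,r}A_{qr}C^\theta(j)_{qr}\langle v_q,v_r\rangle$ over unit vectors $v_q\in\mathbb C^p$, to accuracy $1/N$. The inner product is linear in its first argument.
3. Draw a standard complex Gaussian vector $g$. Put $\varphi_q=\arg\langle v_q,g\rangle\in(-\pi,\pi]$ and $d_q=\lfloor\varphi_q/\theta\rfloor$.
4. Replace $j$ by the pointers $(j_q+d_q+iT/K^2)_{q\le p}$, $1\le i\le K^2-2$. When all pointers have been replaced, divide $w$ by $K$.

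At $w=K^{21}$, compute $S$ in the first session and return $[S]$. There are $O(1/\delta)$ rounds, each involving at most $N$ semidefinite programs of size $p$.

## 4. Conclusion

For ordered Poisson trades with hidden times and bounded spot covariance, we have found the minimax rate for ICV in a family of norms running from spectral to Frobenius. The rate is exact up to constants when $k\ge n$, and up to $\log(e+n/k)$ otherwise. At low noise, stamps affect the consistency threshold in spectral norm but not in Frobenius norm.

The upper bounds do not cover unknown trading intensities or records in which each stock's own sequence is lost. The bound on $\|\Sigma_t\|$ excludes pervasive factors. It remains open whether the logarithm is necessary, and whether the optimal rate can be reached in polynomial time. Our constants are not tuned for practice, and we report no simulations.

# Supplement

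Auxiliary symbols are local to each appendix. The general tools are collected in Appendix D.

## Appendix A. Proof of the upper bound in Theorem 2.1

We may assume $\ell p/m_k\le1/25$, which implies $k\le N$. With $n'=n\vee k$ and $L'=N/n'\ge1$, we have
$$h\ge24\ell\sqrt{L'},\qquad h\ge\omega\sqrt N,\qquad m\ge m_k/(25\ell)\ge1,\qquad n'e^{-\ell}\le k.$$
It suffices to bound the risk by $Cp/m$.

We omit $q$ when discussing one stock. Let $u_a=ms_{ah}$, with $u_0=0$, and let $d_a=u_a-u_{a-1}$. The $d_a$ are independent, and $hd_a$ is Gamma$(h)$. Call block $a$ *typical* if $d_a\in[1/2,2]$. This fails with probability at most $2e^{-h/6}$. Since $m\le n'h$,
$$me^{-h/12}\le Cn'e^{-h/24}\le Ck.\tag{A.1}$$
Call return $a$ *regular* if $3\le a\le(M_q-3)\wedge3m$ and the blocks $a-2,\dots,a+3$ are typical.

**Lemma A.1.** *There is a clock $\tau^*$, determined by the trading times, that labels exactly the regular returns and satisfies*
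$$|\tau_q^*(a)-u_a^q|\le7,\qquad\mathbb EH(\tau^*)\le Cpk.$$

*Proof.* We describe each stock's counting process $\Pi$ using conditional entropy $O(k)$. Put $\widetilde\Pi(t)=\Pi(t)-Nt$, and cut $[0,1]$ into $n'$ equal cells.

If $k\le n$, the stamps give $\Pi$ at the cell endpoints. If $k>n$, record $\lfloor\widetilde\Pi/h\rfloor$ there. Successive values differ by at most 2 in mean absolute value, so Lemma D.3(a) bounds their entropy by $Ck$.

Within a cell, let $\nu$ be the least $i\ge0$ such that, on each of $2^i$ equal subcells, $\widetilde\Pi$ stays within $h$ of its value at the left endpoint. Lemma D.3(b) gives
$$\mathbb P(\nu>i)\le2^{i+1}(1+2^ih/L')^{-h/2}\le2\cdot8^{-i}e^{-2\ell}.$$
For the last step, $(1+2^ih/L')^{h/4}$ is at least $(1+2^ih^2/(16L'))^4\ge16^i$, and also at least $\exp\{(h/8)(1\wedge h/L')\}\ge e^{2\ell}$.

Record $\nu$. At each subcell's left endpoint, record the integer part of $h^{-1}$ times the increment of $\widetilde\Pi$ since the start of the cell. Successive integers differ by at most one. The entropy per cell is therefore at most
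$$2\sqrt{\mathbb E\nu}+\mathbb E(2^\nu-1)\log3\le Ce^{-\ell},$$
and the total is at most $Ck$.

Finally, record which of the first $3m+3$ blocks are typical. By (A.1) and Lemma D.3(a), this also costs at most $Ck$.

The description and the stamps determine the regular returns, as well as a function $\widehat\Pi$ with $|\widehat\Pi-\Pi|\le3h$. For regular $a$, put
$$\hat s_a=\inf\{t:\widehat\Pi(t)\ge ah\},\qquad\tau^*(a)=\lfloor m\hat s_a\rfloor.$$
Then $m\hat s_a\in[u_{a-3},u_{a+3}]$, which gives the stated accuracy. The $u_a$ of regular returns are at least $1/2$ apart, so no label is used more than 29 times. Summing the entropies over stocks completes the proof. ∎

**Decomposition of the returns.** Let $F_a(t)$ be the fraction of trades in block $a$ that occur at or after $t$. Put $g_a=F_{a+1}-F_a\ge0$. Then
$$z_a=\int g_a\,dX+\bar\varepsilon_{a+1}-\bar\varepsilon_a .$$
The function $g_a$ is supported in $[u_{a-1},u_{a+1}]/m$. During block $b\ge2$, only $g_{b-1}$ and $g_b$ can be nonzero, and their sum is one.

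Let $G^q=\sum_{a\text{ regular}}g_a^q\le1$. We claim that
$$\mathbb E\int_0^1(1-G^q(t))\,dt\le Ck/m.\tag{A.2}$$
Outside an event of probability at most $1/N$, each $t\le1$ lies in a block $b\le3m$. Then $G^q(t)=1$ unless $b\le3$, or one of the blocks $b-3,\dots,b+3$ is atypical, or $mt>m-8$. The first and third cases have expected total duration $O(1/m)$. By Cauchy–Schwarz, the second has expected duration at most $Ce^{-h/12}$. Now use (A.1).

Write $z=\xi+\eta$, where
$$\xi_a^q=\mathbf 1\{a\text{ regular}\}\int g_a^q\,(\Theta\,dW)^q+\bar\varepsilon^q_{a+1}-\bar\varepsilon^q_a .$$
The drift contributes at most $Cp/m$ to $\mathbb E|\eta|^2$. The martingale parts of irregular returns are controlled by Itô's isometry and (A.2). Hence
$$\mathbb E|\eta|^2\le Cpk/m.\tag{A.3}$$

Condition on the trading times, and generate the noise by an independent Brownian motion on $[1,2]$. Then $\xi$ is the terminal value of a continuous martingale with $d\langle\xi\rangle\preceq dQ$, where $Q$ is the deterministic covariance obtained when $\Sigma_t=I$. The signal part of $Q_2$ has nonnegative entries and row sums at most $4/m$. Its noise part has norm at most $4\omega^2/h\le4/m$. Thus $\|Q_2\|\le8/m$.

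Define $\bar S(\tau,\tau')$ by replacing $z_a^qz_b^r$ with $\langle\xi_a^q,\xi_b^r\rangle_2$ in $S(\tau,\tau')$. Regular returns with overlapping supports have $\tau^*$-labels differing by at most $4+14=18$. So $\chi(\tau^*)=1$ whenever the bracket is nonzero. With $G_t=\operatorname{diag}(G^q(t))$, it follows that
$$\bar S(\tau^*,\tau)=\bar S(\tau,\tau),\qquad\bar S(\tau^*,\tau^*)=\int_0^1G_t\Sigma_tG_t\,dt+D.\tag{A.4}$$
Here $D$ is diagonal, with entries at most $2\omega^2/h\le2/m$, because the noise differences telescope. Since $\|\Sigma_t-G_t\Sigma_tG_t\|_F\le2\|I-G_t\|_F$, (A.2) yields
$$\mathbb E\|\bar S(\tau^*,\tau^*)-\mathrm{ICV}\|_F^2\le Cpk/m.$$

**Lemma A.2.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le Cpk$ such that, simultaneously for all clocks,*
$$\Phi\big(S(\tau,\tau')-\bar S(\tau,\tau')\big)\le C_1\{H(\tau)+H(\tau')+Z\}/m.\tag{A.5}$$

*Proof.* For symmetric $A$, write $\operatorname{tr}(AS(\tau,\tau'))=z^{\mathrm T}Bz$, where $B$ has entries $A_{qr}\chi^{qr}_{ab}(\tau)\chi^{qr}_{ab}(\tau')$. For each $q,r$, the weight matrix has at most $3m$ rows, each with boundedly many nonzero entries. Hence $\|B\|_F^2\le Cm\|A\|_F^2$.

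We also have $\|B\|\le C\|A\|$. The terms with $q=r$ contribute at most $3\|A\|$. For the others, given a vector $x$, let $y_{v,v'}\in\mathbb R^p$ have $q$th coordinate equal to the sum of those $x_a^q$ whose two labels are $v$ and $v'$. These terms of $x^{\mathrm T}Bx$ equal
$$\sum_{|i|,|i'|\le18}\ \sum_{v,v'}y_{v,v'}^{\mathrm T}(A-\operatorname{diag}A)\,y_{v+i,v'+i'} .$$
The bound follows because $\sum|y_{v,v'}|^2\le29|x|^2$.

Now let $x\ge1$ be an integer, and let $A\in\mathcal A_k$ satisfy $\|A\|_F^2\le x/m$. Apply Lemma D.1 to $B$ and $B^2$, noting that $\operatorname{tr}(B^2\langle\xi\rangle_2)\le8\|B\|_F^2/m$. With conditional probability at least $1-4e^{-x}$,
$$|\xi^{\mathrm T}B\xi-\operatorname{tr}(B\langle\xi\rangle_2)|+|B\xi|^2\le Cx/m.\tag{A.6}$$

Let $\zeta\ge0$ be the least integer such that (A.6) holds for all $\tau,\tau'$, all integers $x\ge7pk+H(\tau)+H(\tau')+\zeta$, and all $A$ in the net $\mathcal N_{x/m}$ of Lemma D.2. Since $\sum_\tau e^{-H(\tau)}=1$, a union bound gives $\mathbb P(\zeta>t)\le Ce^{-t}$.

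Put $Z=7pk+\zeta+m|\eta|^2$, so that $\mathbb EZ\le Cpk$ by (A.3). Take $x=\lceil H(\tau)+H(\tau')+Z\rceil$. Since
$$|z^{\mathrm T}Bz-\xi^{\mathrm T}B\xi|\le|B\xi|^2+C|\eta|^2,$$
we obtain $\operatorname{tr}(A(S-\bar S))\le Cx/m$ on the net. Lemma D.2(b) gives (A.5). ∎

**Completion of the proof.** Put $V=(H(\tau^*)+Z)/m$. By (A.4), (A.5) and Lemma D.2(a), for every $\tau$,
$$\Phi\big(S(\tau^*,\tau)-S(\tau,\tau)\big)\le2C_1\{H(\tau^*)+3H(\tau)+2Z\}/m.\tag{A.7}$$
Thus $\operatorname{crit}(\hat\tau)\le\operatorname{crit}(\tau^*)\le8C_1V$. Choosing $\tau'=\tau^*$ in $\operatorname{crit}(\hat\tau)$ shows that
$$\Phi\big(S(\hat\tau,\tau^*)-S(\tau^*,\tau^*)\big)+H(\hat\tau)/m\le CV.$$
Inequality (A.7) then gives $\Phi(S(\hat\tau,\hat\tau)-S(\tau^*,\hat\tau))\le CV$. Since $S$ is symmetric in its two clocks, these bounds and (A.5) imply
$$\Phi\big(S(\hat\tau,\hat\tau)-\mathrm{ICV}\big)\le CV+C\|\bar S(\tau^*,\tau^*)-\mathrm{ICV}\|_F^2 .$$
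The right side has expectation at most $Cpk/m$. Lemma D.2(c) completes the proof. ∎

## Appendix B. Proof of the lower bounds in Theorem 2.1

We write $\mathrm I$ for mutual information.

**Lemma B.1.** *Let $B,X$ be standard scalar Brownian motions with correlation $\rho$, where $|\rho|\le c$. Let $D$ be the record of $X$ under (A.i), (A.iii) and (A.iv). Then*
$$\mathrm I(B;D)\le C\rho^2\min\{\sqrt{Nn}+N\rho^2,\ \sqrt N/\omega\}.$$
*If $D$ contains only the stamp counts and averages, then $\mathrm I(B;D)\le n\rho^2$.*

*Proof.* **Step 1: revealing the times.** Given the times, let $\lambda_i$ be the eigenvalues of the covariance matrix of the noiseless observations. Then
$$\mathrm I(B;D)\le\frac12\mathbb E\sum_i\log\frac{\lambda_i+\omega^2}{(1-\rho^2)\lambda_i+\omega^2}\le\rho^2\,\mathbb E\sum_i\frac{\lambda_i}{\lambda_i+\omega^2}.$$
Interpolating $X$ linearly on $i_0$ equal intervals writes that matrix as one of rank at most $i_0$ plus a positive semidefinite matrix with diagonal at most $1/(i_0+1)$. This also holds for $i_0=0$. The last expectation is thus at most $i_0+N/((i_0+1)\omega^2)$. Take $i_0=\lfloor\sqrt N/\omega\rfloor$.

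For stamp averages, the same formula applies after rescaling each average to have noise variance $\omega^2$. There are at most $n$ terms, giving $n\rho^2$.

**Step 2: reduction to one cell.** For the remaining bound, remove the noise and assume $\rho\ne0$. Refine the stamps into $n'=n\lceil N\rho^4/(c_1^2n)\rceil$ equal cells, where $c_1$ is a small constant, and reveal $X$ at their endpoints. The cells are independent. Rescale time so that trades have rate one and each cell has length $L=N/n'$. If $\rho^2\le c_1$, then $L\ge1/2$ and $\rho^2\sqrt L\le c_1$.

The trades cut a cell into intervals $I_1,\dots,I_J$, with $J-1\sim\text{Poisson}(L)$. Let $\Delta_j$ be the increment of $X$ on $I_j$. It suffices to prove, within one cell, that
$$\mathrm I(B;J,\Delta)\le C\rho^2\sqrt L,\tag{B.1}$$
because $n'\sqrt L=\sqrt{Nn'}\le\sqrt{Nn}+N\rho^2/c_1$.

**Step 3: separating the hidden part of each duration.** Take independent Gamma$(1/2)$ variables $g_j,g_j'$, standard exponentials $\zeta_j$, and uniform signs $\sigma_j$. Put
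$$\kappa=\frac L{\sum_{j\le J}(g_j+g_j')},\qquad\alpha_j=\kappa g_j,\qquad\gamma_j=\kappa g_j',$$
$$|I_j|=\alpha_j+\gamma_j,\qquad\Delta_j=\sigma_j\sqrt{2\alpha_j\zeta_j}.$$
This construction has the correct law. The lengths are uniform spacings, and the ratios $\alpha_j/|I_j|$ are independent arcsine variables, independent of those lengths. By the Box–Muller representation, the variables $z_j=\Delta_j/\sqrt{|I_j|}$ are then independent standard normals. Note that $z_j^2\le2\zeta_j$. Generate $B$ from its conditional law given the intervals and increments.

Reveal $\sigma$ and $\mathcal O=(J,\alpha,\zeta)$, which determine $\Delta$. Given these variables, $\gamma$ is $G=L-\sum\alpha_j$ times a Dirichlet$(1/2,\dots,1/2)$ vector.

**Step 4: two replicas.** Put $u_j=\mathbf 1_{I_j}/\sqrt{|I_j|}$. Given also $\gamma$, the density of $B$ relative to Wiener measure is
$$\mathcal L=\prod_jM_\rho\Big(z_j,\int u_j\,dB\Big),\qquad M_t(x,y)=\frac1{\sqrt{1-t^2}}\exp\frac{2txy-t^2(x^2+y^2)}{2(1-t^2)} .$$
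Let primes on $\gamma,I,u,z,\mathcal L$ denote a second, conditionally independent draw of $\gamma$ and the objects it determines. The matrix $U_{jl}=\langle u_j,u_l'\rangle$ has singular values $t_i\le1$. Let $x,x'$ be the coordinates of $z,z'$ in its singular bases. Mehler's formula gives
$$\int\mathcal L\mathcal L'\,d(\text{Wiener})=\prod_iM_{\rho^2t_i}(x_i,x_i')\le\exp(\rho^4J+\rho^2R),\qquad R=z^{\mathrm T}Uz' .$$
Here we used $M_t(x,y)\le e^{t^2+txy}$ for $0\le t\le1/2$.

Relative entropy is at most the logarithm of the second moment of the density. Applying this, and then Jensen's inequality in $\sigma$, gives
$$\mathrm I(B;J,\Delta)\le\rho^4(L+1)+\mathbb E\log\mathbb E(e^{\rho^2R}\mid\mathcal O).\tag{B.2}$$

**Step 5: the overlap.** Let $\mathcal G$ be the $\mathcal O$-measurable event that
$$4\le J\le2L,\qquad\beta:=2G/J\ge1/8,\qquad\sum_j\zeta_j^4(1+\alpha_j)^4\le C_0L .$$
Apply Chebyshev's inequality to $J$ and to the sums of $g_j$, $g_j'$ and $\zeta_j^4(1+g_j)^4$. For a suitable $C_0$, this gives $\mathbb P(\mathcal G^c)\le C/L$. Since $R\le2\sum\zeta_j$, Cauchy–Schwarz bounds the contribution of $\mathcal G^c$ to (B.2) by $C\rho^2\sqrt L$.

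We show that on $\mathcal G$,
$$\mathbb E(e^{c_2R/\sqrt L}\mid\mathcal O)\le C.\tag{B.3}$$
By Hölder's inequality, it suffices to treat the off-diagonal part of $R$ and the two halves of its diagonal part separately.

Given $\mathcal O,\gamma,\gamma'$, the off-diagonal part is a chaos of order two in the signs. The sum of its squared coefficients is at most
$$4\sum_{j,l}\zeta_j\zeta_lU_{jl}^2\le4\sum_j\zeta_j^2\le CL.$$
Lemma D.3(c) gives the required bound.

The diagonal part is at most $2\sum_l\zeta_l\mathbf 1\{I_l\cap I_l'\ne\emptyset\}$. By time reversal, consider only $l\le\lceil J/2\rceil$. The first $\lceil J/2\rceil$ coordinates of $\gamma$ have density at most $C$ relative to independent Gamma$(1/2)$ variables of scale $\beta$. Indeed, this density is a ratio of two Gamma densities of scale $\beta$. The numerator has shape $\lfloor J/2\rfloor/2\ge1$ and is at most $C/(\beta\sqrt J)$. The denominator has shape $J/2$ and is evaluated at its mean, so it is at least $c/(\beta\sqrt J)$. We may therefore treat these coordinates of $\gamma$ and $\gamma'$ as independent.

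If $I_l$ and $I_l'$ intersect, then
$$\Big|\sum_{i<l}(\gamma_i-\gamma_i')\Big|\le\alpha_l+\gamma_l+\gamma_l' .$$
Given the coordinates up to $j\le l$, the same Gamma density bound shows that this has probability at most $C(1+\alpha_l)/\sqrt{l-j+1}$. Moreover, Hölder's inequality gives
$$\sum_{l\ge j}\frac{\zeta_l(1+\alpha_l)}{\sqrt{l-j+1}}\le(C_0L)^{1/4}\Big(\sum_{i\le J}i^{-2/3}\Big)^{3/4}\le C\sqrt L .$$
Lemma D.3(d) now proves (B.3).

Choose $c_1\le c_2$. By Jensen's inequality and (B.3), the logarithm in (B.2) is at most $C\rho^2\sqrt L$ on $\mathcal G$. Also $\rho^4(L+1)\le C\rho^2\sqrt L$. This proves (B.1). ∎

**Completion of the proof.** Put $k'=k\wedge\lfloor p/2\rfloor$ and $p'=p-k'$. By Lemma D.3(e), at least half of the matrices $V\in\{\pm1\}^{p'\times k'}$ have $\|V\|\le C_3\sqrt p$. By Hoeffding's inequality, a Hamming ball of radius $p'k'/8$ contains at most a fraction $e^{-9p'k'/32}$ of all sign matrices. A greedy selection, starting from a pair $\pm V$, therefore gives $M\ge2$ such matrices with mutual distances at least $p'k'/8$ and $\log M\ge cpk$.

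Take $X_0=0$, $\mu=0$ and
$$\Sigma_V=\frac12\left\{I+\frac\epsilon{\sqrt p}\begin{pmatrix}0&V^{\mathrm T}\\V&0\end{pmatrix}\right\},\qquad\epsilon^2=c_3\min\{1,p/m_k\}.$$
For small $c_3$, the spectrum lies in $[1/4,3/4]$. A difference of two such matrices has rank at most $2k'$ and squared Frobenius norm at least $\epsilon^2k'/8$. Since $k/3\le k'\le k$,
$$\|\Sigma_V-\Sigma_{V'}\|_{(k)}^2\ge\epsilon^2/48.\tag{B.4}$$

Let $P_V$ be the law of the records $D^1,\dots,D^p$, and let $P_0$ be their law for $\Sigma=I/2$. All diagonals agree, so $P_0$ is the product of the marginals of $P_V$. Hence
$$\mathrm{KL}(P_V\|P_0)=\sum_q\mathrm I(D^q;D^1,\dots,D^{q-1}).$$
Regress $X^q$ on the earlier stocks:
$$\sqrt2X^q=\rho_qB^q+\sqrt{1-\rho_q^2}\,\widetilde B^q .$$
Here $B^q$ and $\widetilde B^q$ are standard Brownian motions, and $\widetilde B^q$ is independent of the earlier stocks. The spectral bound gives
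$$\rho_q^2\le2\epsilon^2k'/p\le2c_3\min\{1,k/m_k\}.$$
By data processing, the $q$th information is at most $\mathrm I(B^q;D^q)$. Apply Lemma B.1, with noise level $\sqrt2\omega$. Use its first bound if $m_k=\sqrt{N(n\vee k)}$, and its second if $m_k=\sqrt N/\omega$. In either case $\mathrm I(B^q;D^q)\le Cc_3k$.

Thus $\mathrm{KL}(P_V\|P_0)\le Cc_3pk$. For small $c_3$, Lemma D.3(f) and (B.4) give $\mathcal R_k\ge c\epsilon^2$. For stamp averages, repeat the argument with $\epsilon^2=c_3\min\{1,p/n\}$ and the last bound of Lemma B.1. ∎

## Appendix C. Proof of Theorem 2.2

Put $\Lambda=\log N$. We take $N$ large in terms of $\delta$, so that fixed powers of $\Lambda$ are $o(K^{1/2})$.

In step 4 of the algorithm, $|d_q|\le T/K^2$. The new windows therefore lie inside the old one and remain disjoint for each stock. Each round retains a fraction $1-2/K^2$ of the trades, so $m\asymp N/w$ throughout.

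**Step 1: conditional means.** Put $t_j^q=Ns_j^q$. With probability at least $1-1/N$,
$$|t^q_{j+i}-t^q_j-i|\le C(\sqrt{i\Lambda}+\Lambda)\qquad\text{for all }q\text{ and }0\le j\le j+i\le N.\tag{C.1}$$
Condition on times satisfying (C.1). The returns $\Delta$ are Gaussian, with covariance of norm at most $C\Lambda$, and the two sessions are independent. Within a window, the error in (C.1) is at most $CwK^{-5}\sqrt\Lambda$.

For a fixed pointer, put $e_q=t^q_{j_q}$. Call $(q,r)$ *lost* if $|e_q-e_r|>w/2$. No pair is lost initially.

A bar denotes expectation computed for fixed pointers. Let $\kappa_{qr}(j)$ be $1/T$ times the total overlap of those trade intervals of stocks $q$ and $r$ that are paired in $C^0(j)$. Then $0\le\kappa_{qr}\le2$, and $\kappa_{qr}=1+O(1/K)$ if the pair is not lost. When the intervals at positions $i$ and $i'$ overlap, $i-i'=e_r-e_q+O(wK^{-5}\sqrt\Lambda)$. Consequently, for $q\ne r$,
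$$\bar C^0(j)_{qr}=\Sigma_{qr}\kappa_{qr},\qquad\bar C^\theta(j)_{qr}=\Sigma_{qr}\kappa_{qr}\{e^{\mathrm i\theta(e_q-e_r)}+O(K^{-5})\}.\tag{C.2}$$
This holds for lost pairs too. Also $\|\bar C^\vartheta(j)\|\le C\Lambda$, and $\bar C^0(j)_{qq}=\Sigma_{qq}+O(1/K)$ because the noise telescopes.

**Step 2: bounds uniform over pointers.** Fix pointers with disjoint windows in one session, sign vectors $a^j,\tilde a^j\in\{\pm1\}^p$, and a complex matrix $U$. The real and imaginary parts of all the block vectors $y_v$ have joint covariance of norm at most $C\Lambda$. Lemma D.1 shows that, with probability at least $1-4e^{-t}$,
$$\Big|\frac1F\sum_j\sum_{q,r}U_{qr}a_q^j\tilde a_r^j(C^\vartheta(j)-\bar C^\vartheta(j))_{qr}\Big|\le C\Lambda\Big(\|U\|_F\sqrt{\frac tm}+\|U\|\frac tm\Big).\tag{C.3}$$

The logarithm of the number of choices of pointers and signs, for both sessions, is $O(Fp\Lambda)$. Let $x$ be a sufficiently large multiple of $Fp\Lambda$. Each use of (C.3) below then holds simultaneously for all these choices and all rounds, except with probability $O(1/N)$. In particular, it holds for the pointers that the algorithm selects. Since $w\ge K^{21}$ and $p/N\le K^{-23}$,
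$$\Big(1+\frac pm\Big)\frac xm\le Cp\Lambda K^{10}\Big(\frac1w+\frac pN\Big)\le Cp\Lambda K^{-11}.\tag{C.4}$$

First apply (C.3) with $t=7pk+x$ to the net $\mathcal N_k$ for $\mathcal A_k$, for each $k\le p$. This gives
$$\operatorname{tr}(US)\le C\Lambda\{k+(pk+x)/m\}\le\lambda k+C\Lambda x/m,\qquad U\in\mathcal A_k.$$
Take for $U$ the signed projection onto the eigenvectors of $S$ whose eigenvalues are clipped. It follows that the nuclear norm of $S-A$ is at most $C\Lambda x/m$. Since $\operatorname{rank}S\le m$, we also have
$$\|A\|_F^2\le\lambda^2(p\wedge m)\le2\Lambda^4p(1+p/m).$$

Write $\|M\|_{\infty\to1}=\max_{a,\tilde a\in\{\pm1\}^p}|a^{\mathrm T}M\tilde a|$. Let $j$ range over one session, and let $A,S,\bar S$ belong to the other. We claim that
$$\frac1F\sum_j\|A\circ C^\theta(j)-\bar S\circ\bar C^\theta(j)\|_{\infty\to1}\le CpK^{-5}.\tag{C.5}$$
Treating real and imaginary parts separately, it suffices to bound signed sums as in (C.3). Split each matrix as
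$$A\circ(C^\theta-\bar C^\theta)+(A-S)\circ\bar C^\theta+(S-\bar S)\circ\bar C^\theta .$$

For the first term, $A$ is independent of the current session when the pointers are fixed. Thus (C.3) applies with $U=A$ and $t=x$. By (C.4), the bound is $Cp\Lambda^4K^{-11/2}$.

The other two terms pair $A-S$ and $S-\bar S$ with
$$U=\frac1F\sum_j\operatorname{diag}(a^j)\,\bar C^\theta(j)\operatorname{diag}(\tilde a^j).$$
This matrix is deterministic for fixed pointers and signs, and $\|U\|\le C\Lambda$. The nuclear norm bound controls the second term by $C\Lambda^2x/m$. Inequality (C.3), in the other session, controls the third by $C\Lambda^2(\sqrt{px/m}+x/m)$. Together with (C.4), these prove (C.5).

**Step 3: one round.** Let $\bar\kappa_{qr}$ be the average of $\kappa_{qr}$ over the other session, and put $u_q=e^{\mathrm i\theta e_q}v_q$. We use (C.2), (C.5), Grothendieck's inequality and $\|\Sigma\|_F^2\le p$. They show that the semidefinite objective equals a constant plus
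$$\sum_{q\ne r}\Sigma_{qr}^2\,\bar\kappa_{qr}\,\kappa_{qr}(j)\operatorname{Re}\langle u_q,u_r\rangle,$$
with an error that is uniform in the vectors and has average $O(pK^{-5})$ over $j$.

All the weights are nonnegative, so this expression is maximal when the $u_q$ coincide. Lost pairs do not disturb this optimum. The computed solutions therefore satisfy
$$\frac1F\sum_j\sum_{q\ne r}\Sigma_{qr}^2\,\bar\kappa_{qr}\,\kappa_{qr}(j)\,|u_q-u_r|^2\le CpK^{-5}.\tag{C.6}$$

Consider a pair that is not lost at $j$, and put $t=1/(8K^2)$. The arguments of $\langle u_q,g\rangle$ and $\langle u_r,g\rangle$ have circular distance greater than $t$ with probability at most $C|u_q-u_r|^2/t^2$. To see this, decompose $u_r$ along $u_q$ and its orthogonal complement, and use $\mathbb P(|g_1/g_2|>y)=1/(1+y^2)$.

The angle $\varphi_q$ is uniform. It lies within $\theta w/2+t$ of $\pm\pi$ with probability $O(1/K)$. Outside these two events,
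$$|(e_q+d_q)-(e_r+d_r)|\le t/\theta+1=w/(8K)+1.$$
By (C.1), the pair is then not lost at any descendant of $j$, where the width is $w/K$.

For session $i\in\{1,2\}$ define
$$\eta_i=\frac1{pF}\sum_j\sum_{q\ne r}\Sigma_{qr}^2\,\mathbf 1\{(q,r)\text{ is lost at }j\}.$$
Pairs lost at more than half of the other session's pointers have total weight $\sum\Sigma_{qr}^2\le2p\eta_{3-i}$. All remaining pairs have $\bar\kappa_{qr}\ge1/4$. Also $\kappa_{qr}(j)\ge1/2$ when the pair is not lost at $j$. By (C.6), averaging over the new Gaussian vectors gives
$$\mathbb E\eta_i^{\mathrm{new}}\le\eta_i+2\eta_{3-i}+C/K .$$
We start from zero and perform $O(1/\delta)$ rounds. Hence $\mathbb E\eta_1\le C_\delta/K$ at the end.

**Step 4: the final estimate.** At $w=K^{21}$, Step 1 gives
$$\|\bar S-\Sigma\|_F^2\le Cp(\eta_1+1/K).$$
Use (C.3) and Lemma D.2(b), with $k=p$, $t=7p^2+x$ and $y=t/m$. Since $p/m\le CK^{-2}$,
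$$\Phi(S-\bar S)\le C\Lambda^2(p^2+x)/m\le Cp/K .$$
Lemma D.2(a) and (c) bound the risk on the good events by $C_\delta/K$. The exceptional events have probability $O(1/N)$, and the loss is at most one. ∎

## Appendix D. Useful lemmas

For Gaussian vectors, the next lemma is the Hanson–Wright inequality. We prove the martingale form, which is what allows arbitrary leverage.

**Lemma D.1.** *Let $\xi$ be a continuous vector martingale on $[0,T]$ with $\xi_0=0$. Suppose that $d\langle\xi\rangle\preceq dQ$, where $Q$ is deterministic and absolutely continuous, $Q_0=0$ and $\|Q_T\|\le v$. For symmetric $B$ and $x>0$,*
$$\mathbb P\Big(|\xi_T^{\mathrm T}B\xi_T-\operatorname{tr}(B\langle\xi\rangle_T)|>Cv(\|B\|_F\sqrt x+\|B\|x)\Big)\le2e^{-x}.$$

*Proof.* First suppose $v\|B\|\le1/4$. The matrices $B_t=B\{I-2(Q_T-Q_t)B\}^{-1}$ are symmetric and satisfy $dB_t=-2B_t\,dQ_t\,B_t$. Hence $B_t\succeq B_T=B$. Put
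$$U_t=\xi_t^{\mathrm T}B_t\xi_t-\operatorname{tr}(B\langle\xi\rangle_t)+\int_t^T\operatorname{tr}\{(B_s-B)\,dQ_s\}.$$
By Itô's formula, the drift of $e^U$, divided by $e^U$, is
$$\operatorname{tr}\big\{(B_t-B+2B_t\xi_t\xi_t^{\mathrm T}B_t)(d\langle\xi\rangle_t-dQ_t)\big\}\le0.$$
Thus $e^U$ is a supermartingale, and
$$\log\mathbb Ee^{U_T}\le U_0=-\tfrac12\log\det(I-2Q_TB)-\operatorname{tr}(Q_TB)\le2v^2\|B\|_F^2 .$$
For general $B$, apply this to $\pm sB$ with $0\le s\le1/(4v\|B\|)$, and optimize Chernoff's bound. ∎

**Lemma D.2.** *The function $\Phi$ in (3.1) has the following properties.*

*(a) It is even, $\Phi(M)\le\|M\|_F^2$, and $\Phi(M+M')\le2\Phi(M)+2\Phi(M')$.*

*(b) For $y>0$, the set $\{A\in\mathcal A_k:\|A\|_F^2\le y\}$ has a subset $\mathcal N_y$ of at most $e^{7pk}$ elements such that, for every symmetric $M$, the supremum of $\operatorname{tr}(AM)$ over the set is at most twice its maximum over $\mathcal N_y$. If this supremum is at most $ay$ with $a\ge2$, then $\Phi(M)\le a^2y$.*

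*(c) If $S$ is symmetric and $0\preceq\Sigma\preceq I$, then $k\|[S]-\Sigma\|_{(k)}^2\le4\Phi(S-\Sigma)$.*

*Proof.* Part (a) follows from convexity, $f(x)\le x^2$ and $f(2x)\le4f(x)$.

For (b), use the norm $\max\{\|A\|,\|A\|_F/\sqrt y\}$. Write $A=UDU^{\mathrm T}$, where $U$ has $k$ orthonormal columns and $D$ is diagonal. Take $1/12$-nets for $U$ in spectral norm and for $D$ in the new norm. Together they have at most $25^{pk+k}\le e^{7pk}$ elements. The approximation error has norm at most $1/4$ and rank at most $2k$. It is therefore a sum of two members of one quarter of the set, which proves the first claim. If $\|A\|_F=s>\sqrt y$, rescaling gives
$$2\operatorname{tr}(AM)-s^2\le2as\sqrt y-s^2\le a^2y.$$
If $s\le\sqrt y$, the left side is at most $2ay\le a^2y$. This proves the second claim.

For (c), Lidskii's theorem states that the absolute differences of the ordered eigenvalues of $S$ and $\Sigma$ are weakly majorized by the singular values of $S-\Sigma$ (Bhatia, 1997). Hence $\Phi([S]-S)\le\Phi(S-\Sigma)$. Since $\|[S]-\Sigma\|\le1$, the left side of (c) equals $\Phi([S]-\Sigma)$. Apply (a). ∎

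**Lemma D.3 (standard facts).**

(a) A nonnegative integer variable with mean $a$ has entropy at most $\log(1+a)+a\log(1+1/a)\le2\sqrt a$.

(b) (Bennett.) On an interval with expected count $v$, a compensated Poisson process moves more than $h$ from its initial value with probability at most $2(1+h/v)^{-h/2}$.

(c) (Bonami.) For independent uniform signs, $\mathbb E\exp\{c|\sum_{j\ne l}a_{jl}\sigma_j\sigma_l|/\|a\|_F\}\le2$.

(d) (Khasminskii.) If $\xi_j\ge0$ are adapted and $\mathbb E(\sum_{l\ge j}\xi_l\mid\mathcal F_j)\le b$ for every $j$, then $\mathbb E(\sum_j\xi_j)^r\le r!\,b^r$. Hence $\mathbb E\exp\{\sum_j\xi_j/(2b)\}\le2$.

(e) A matrix of independent uniform signs, with both dimensions at most $p$, has expected spectral norm at most $C\sqrt p$.

(f) (Fano and Pinsker.) If $M\ge2$ laws each have Kullback–Leibler divergence at most $c\log M$ from a common law, every test among them has maximal error probability at least $c$.

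(g) (Grothendieck.) For a complex matrix $M$ and unit vectors $v_q$, one has $|\sum M_{qr}\langle v_q,v_r\rangle|\le C\|M\|_{\infty\to1}$.
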